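\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\1}{\mathbf 1}
\newcommand{\err}{\mathsf{err}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Exc}{\mathsf{Exc}}
\newcommand{\tail}{\mathsf{tail}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

\title{The Limits of Treating Instance-Level Label Noise:\\ Unavoidable Disparities and an Exact Long-Tail Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
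This paper determines how well instance-dependent label noise can be corrected on the long tail of a discrete distribution. The noise may vary arbitrarily across instances, and only a bound $\eta<1/2$ on its rate is known. We measure clean-label regret against the best treatment chosen in hindsight for each pattern of noisy labels. With $n$ samples and a model class of dimension $d$, let $L=\log(n/d)$. We first show that the minimax regret on instances that appear $l$ times is $(\Theta(l/L))^l$, for $l$ up to a constant multiple of $L$. The best treatment is therefore learnable even for singletons, but no algorithm avoids a disparity between frequencies. We then show that if every instance has expected count at least $\lambda$, with $1/L\ll\lambda\ll L$, the minimax regret over the whole population is
\[
\exp\left(-(2+o(1))\,\frac{\sqrt{1-\eta}-\sqrt\eta}{\sqrt{1-\eta}+\sqrt\eta}\,\sqrt{\lambda L}\right).
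\]
In particular, arbitrary bounded noise can be corrected when almost every training instance has a single label. Finally, the minimax excess clean error of ordinary agnostic learning on $N\ge n$ instances is $\Theta(\min\{1,N/(nL)\})$. All three rates are attained by a loss correction that never estimates a transition matrix.
\end{abstract}

\section{Introduction}

Natural data contain many rare instances, and a model that ignores them loses accuracy \citep{feldman}. Label noise complicates this picture. A frequent instance comes with enough labels to outvote its errors, while a rare one may come with a single wrong label. \citet{liu21} showed that popular corrections inherit this imbalance. Loss correction and peer loss help an instance with many appearances with high probability, and can hurt one with few appearances. That work ends by calling for a hybrid method that treats the frequency regimes differently.

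Two questions follow. Can the right treatment for each regime be learned from noisy data, when the noise is unknown and differs between instances? And is the disparity a defect of the methods examined, or does it bind every algorithm? The obstacle to the first question is that validation on noisy labels is biased. An instance with noise rate $e(x)$ counts with weight $1-2e(x)$ in the binary noisy error, so noisy and clean errors can rank two treatments differently. Removing these weights seems to require $e(x)$, which cannot be estimated for an instance seen once.

We answer both questions with matching upper and lower bounds. Our contributions are as follows.
\begin{itemize}
\item We construct a loss correction that needs only a bound on the noise rate. On the observed instances it approaches the best hybrid treatment for every frequency distribution (Section~\ref{sec:upper}, Theorem~\ref{thm:upper}).
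\item We prove that its different rates for different numbers of appearances are optimal (Section~\ref{sec:lower}, Theorem~\ref{thm:lower}).
\item We locate the frequency at which noise becomes correctable, and find the exact error exponent above it (Theorems~\ref{thm:tuned} and~\ref{thm:lower}). We also obtain the optimal rate of agnostic learning under this noise (Corollary~\ref{cor:main}).
\end{itemize}
The proofs are collected in the Appendix.

\subsection{Related works}

Loss correction uses a known or estimated transition matrix \citep{natarajan,patrini}. Peer loss avoids the estimate when the noise is class-dependent \citep{liuguo}. For instance-dependent noise, \citet{zhu21} borrow labels from neighbors that share a transition matrix, and \citet{liu22} show that identifying the matrix of one instance generally takes three labels of that instance. Under bounded noise, minimizing the noisy error succeeds if the Bayes classifier lies in the model class \citep{massart}. We make no such assumption. The irreducible errors found by \citet{im} and \citet{zhu24} arise when noise can change the most likely label. In our model it cannot, and the difficulty is the scarcity of labels.

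\textbf{Estimation on large alphabets.} Our weights use the shift from $k$ to $k+1$ appearances due to \citet{good} and \citet{robbins}. \citet{acharya} compete with the best count-based classifier at a polynomial rate, but score it on labels of the kind that are observed. Logarithmic gains in effective sample size are known for support size and unseen species \citep{valiant,wuyang,osw}. In particular, an exponent of order $\sqrt{\lambda\log n}$ appears in \citet{wuyang}, with different constants in the upper and lower bounds.

Closest to our statistical problem are works on populations of coins. \citet{lee} estimate the fraction of coins with bias above $1/2$, using adaptively chosen flips. \citet{tian} learn the distribution of biases from a fixed number of flips per coin. \citet{ali} finds the exact exponent for estimating the mean bias from Poisson numbers of flips, with intensities in a fixed compact interval. Our learner cannot request labels, the intensities may tend to zero, and the target is a discontinuous function of the bias.

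\textbf{Tools.} We use the theorem of \citet{ey} on approximating the sign function. Hard priors obtained by duality go back to \citet{lepski} and \citet{cai}, and the combination of duality with the three-lines theorem follows \citet{psw} and \citet{pw}. Building an entire function by rounding a density of zeros is classical \citep{koosis}. The new step is a decomposition of the correction by the number of labels it uses, with matching bounds on the cost of that number.

\subsection{Overview of the main results: What any treatment can achieve}

The benchmark is an oracle that sees the true labels and picks the best model for each pattern of noisy labels. Recall that $L=\log(n/d)$.

\begin{theorem}[\textbf{Unavoidable Disparity, Informal}]
The optimal worst-case regret on instances that appear $l$ times is $(\Theta(l/L))^l$. It has order $1/L$ on singletons, $1/L^2$ on instances seen twice, and so on.
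\end{theorem}

The second result covers the entire population, including the instances that were never observed.

\begin{theorem}[\textbf{Reach of Noise Correction, Informal}]
Suppose every instance has expected count at least $\lambda$, and $L\to\infty$. The optimal worst-case regret vanishes if and only if $\lambda L\to\infty$. For $1/L\ll\lambda\ll L$ it equals $\exp(-(\beta+o(1))\sqrt{\lambda L})$, where
\[
\beta=2\,\frac{\sqrt{1-\eta}-\sqrt\eta}{\sqrt{1-\eta}+\sqrt\eta}.
\]
\end{theorem}

For example, $\beta=1$ for noise rates up to $10\%$, and $\beta=2/3$ for rates up to $20\%$. Majority voting needs $\lambda\to\infty$, whereas the theorem allows $\lambda\to0$.

\section{Formulation}\label{sec:formulation}

We use the discrete setting of \citet{feldman} and \citet{liu21}. The domain $X$ has $N$ instances, and the label set is $Y=\{1,\dots,m\}$ with $m\ge2$. Instances are drawn from an unknown distribution $D$, and their true labels are given by an unknown $f:X\to Y$. The clean error of a classifier is $\err(h)=\sum_xD(x)\1(h(x)\ne f(x))$.

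The learner has a model class $\HH$ that contains the constant classifiers. We say that $\HH$ has \emph{dimension at most $d$}, where $d\ge1$, if for each $y$ the family $\{h^{-1}(y):h\in\HH\}$ has VC dimension at most $d$. We do not assume $f\in\HH$.

\subsection{Noisy labels}

The training set consists of $n$ independent pairs $(x_i,\tilde y_i)$. Here $x_i\sim D$, and $\tilde y_i$ is drawn from row $f(x_i)$ of a transition matrix $T(x_i)$. We write $\theta(x)$ for row $f(x)$ of $T(x)$, and $\lambda_x=nD(x)$ for the expected count of $x$.

\begin{assumption}\label{ass}
For a known $\eta\in(0,1/2)$, every $x$ satisfies $T_{f(x),f(x)}(x)\ge1-\eta$.
\end{assumption}

A \emph{problem} is a triple $(D,f,T)$ satisfying Assumption~\ref{ass}. The noise may depend on the frequency in any way. A problem has \emph{floor $\lambda$} if $\lambda_x\ge\lambda$ whenever $D(x)>0$.

\subsection{Hybrid treatments}

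The \emph{pattern} $v(x)\in\mathbb Z_{\ge0}^m$ counts the noisy labels of each class that $x$ received. Its sum $|v(x)|$ is the number of appearances of $x$. For a pattern $a$, let
\[
\err_a(h)=\sum_{x:\,v(x)=a}D(x)\1(h(x)\ne f(x)).
\]

\begin{definition}[Regret]
The regret of $h$ on $l$-appearance instances is
\[
\Reg_l(h)=\sum_{|a|=l}\Big(\err_a(h)-\min_{h'\in\HH}\err_a(h')\Big).
\]
The regret on observed instances is $\Reg_+=\sum_{l\ge1}\Reg_l$, and the total regret is $\Reg=\Reg_0+\Reg_+$.
\end{definition}

The oracle may trust, overrule or ignore the labels in each pattern. It is at least as good as every rule that predicts from the pattern alone, even a randomized rule chosen after seeing the data. Under the memorization assumptions of \citet{liu21}, such rules include memorizing the noisy labels, label smoothing, peer loss, and loss correction with any common matrix. The total regret also bounds the usual excess error:
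\[
\Exc(h):=\err(h)-\min_{h'\in\HH}\err(h')\le\Reg(h).
\]

No rule fixed in advance has small regret. Let $D$ be uniform on $n$ instances that share one true label in $\{1,2\}$, and flip labels at rate $\eta$. Singletons labeled $1$ have expected mass at least $\eta/e$ under either true label, and the oracle makes no errors. Any fixed map from patterns to labels thus has $\E\,\Reg_1\ge\eta/(2e)$ in one of the two cases.

The quantity $\Reg_+$ corresponds to the excessive generalization error of \citet{liu21}, measured relative to the oracle and with the true masses $D(x)$ in place of the weights $\tau_l$. Our upper bounds hold for every $D$, and hence under every frequency prior. We do not use Theorem~2.3 of \citet{feldman}, to which \citet{assylbekov} give a correction.

\textbf{Notation.} Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $\eta$ and $m$. They may change between occurrences. We always assume that $L=\log(n/d)$ exceeds a sufficiently large such constant. Let $p_k(\lambda)=e^{-\lambda}\lambda^k/k!$, and let $\mu_a(\theta)$ be the probability that $|a|$ independent draws from $\theta$ have pattern $a$. Finally, put
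\[
\rho=\frac12\log\frac{1-\eta}{\eta},\qquad s=\tanh\frac\rho2,\qquad\beta=2s .
\]

\section{Loss Correction without Transition Matrices}\label{sec:upper}

To choose a model for a pattern $a$ with $|a|=l$, we need its clean accuracy on that pattern. Up to sampling error this is
\begin{equation}\label{eq:target}
\sum_xD(x)\,\mu_a(\theta(x))\cdot p_l(\lambda_x)\cdot\1(f(x)=h(x)).
\end{equation}
We approximate the last two factors separately.

\subsection{Approximating the true label}

Let $\Omega=[0,\eta]\cup[1-\eta,1]$ and $\chi(t)=\1(t>1/2)$. Assumption~\ref{ass} gives $\theta_y(x)\in\Omega$ and $\1(f(x)=y)=\chi(\theta_y(x))$. For $j\ge1$, let $P_j$ be the best uniform approximation of $\chi$ on $\Omega$ by a polynomial of degree at most $j$. Let $E_j$ be its error.

\begin{lemma}[\citealp{ey}, Theorem 1]\label{lem:ey}
For all $j\ge1$, $\;cj^{-1/2}e^{-\rho j}\le E_j\le Ce^{-\rho j}$.
\end{lemma}

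Their statement is that the best error for $\operatorname{sgn}$ on $[-1,-b]\cup[b,1]$ in degree $2k+1$ is asymptotic to $\frac{1-b}{\sqrt{\pi bk}}\big(\frac{1-b}{1+b}\big)^k$. The lemma follows with $b=1-2\eta$, since $E_j$ is positive and nonincreasing.

Set $P_0=0$ and $Q_j=P_j-P_{j-1}$, so that $|Q_j|\le Ce^{-\rho j}$ on $\Omega$. Define $q_j$ by
\[
Q_j(t)=\sum_{i=0}^jq_j(i)\binom jit^i(1-t)^{j-i}.
\]
Applying $q_j$ to the number of $y$'s among $j$ labels of $x$ gives an unbiased estimate of $Q_j(\theta_y(x))$.

\subsection{Borrowing from instances with more labels}

The $j$-th term needs $J=l+j$ labels: $l$ for the pattern and $j$ for $Q_j$. Most instances have fewer. The next lemma imitates $p_l$ with signed weights that vanish on all counts below $J$.

\begin{lemma}\label{lem:weights}
There is a constant $C_0$ with the following property. Let $J>l\ge0$ be integers, and let $u>0$, $0<\delta\le1/2$ and $A\ge1$. Suppose that
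\[
\eps:=C_0A^4e^{\rho J-sA}\le1,
\]
and put $F=e^uu^l/l!$. Then there is a real sequence $r$, with $r(k)=0$ for $k<J$, such that $R=\sum_kr(k)p_k$ satisfies
\begin{gather*}
|R(\lambda)-p_l(\lambda)|\le3F\quad(\lambda\ge0),\qquad
|R(\lambda)-p_l(\lambda)|\le\eps Fu/\lambda\quad(\lambda\ge u),\\
\sup_k\,(k+1)|r(k)|\le C\delta^{-3/2}\exp\Big(A+2u+\frac{A^2}{8(1-\delta)u}\Big).
\end{gather*}
\end{lemma}

This lemma explains the exponent. The sampling error has order $\sqrt{d/n}=e^{-L/2}$ times the size of the weights, so we can afford $A\approx2\sqrt{uL}$. The factor $e^{\rho j}$ in $\eps$ cancels the size of $Q_j$. What remains is $e^{-sA}\approx e^{-\beta\sqrt{uL}}$.

\subsection{The algorithm}

Fix a cutoff $l_0\ge1$. For $0\le l\le l_0$ and $1\le j\le l_0$, take a sequence $r_{l,j}$ from Lemma~\ref{lem:weights} with $J=l+j$, and call its transform $R_{l,j}$. The parameters do not depend on the data and are given in the proofs.
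\begin{itemize}
\item For a pattern $a$ with $|a|=l\le l_0$, and an instance $x$ with labels $\tilde y(1),\dots,\tilde y(k+1)$ in order of arrival, define the \emph{corrected label}
\begin{align*}
W_a(x,y)={}&(k+1)\,\1\big(\tilde y(1),\dots,\tilde y(l)\text{ have pattern }a\big)\\
&\times\sum_{j=1}^{l_0}r_{l,j}(k)\,q_j\big(\#\{l<i\le l+j:\tilde y(i)=y\}\big).
\end{align*}
Terms with $k<l+j$ are zero, and $W_a(x,y)=0$ for unobserved $x$.
\item Train $h_a\in\arg\max_{h\in\HH}\sum_xW_a(x,h(x))$.
\item Predict $\hat h(x)=h_{v(x)}(x)$ if $|v(x)|\le l_0$. Otherwise predict the most common label of $x$.
\end{itemize}
This takes $O(l_0^m)$ weighted empirical risk minimizations. The vector $W_a(x,\cdot)$ is signed and can be large, and it is not capped to a probability vector. Its purpose is to make $n^{-1}\sum_xW_a(x,h(x))$ close to \eqref{eq:target}.

\begin{lemma}\label{lem:erm}
Let $B=1+\sup_{l,j,k}(k+1)|r_{l,j}(k)|$. For $l\le l_0$,
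\[
\E\,\Reg_l(\hat h)\le C\sum_xD(x)\sum_{j=1}^{l_0}e^{-\rho j}\big|R_{l,j}(\lambda_x)-p_l(\lambda_x)\big|+Ce^{-\rho l_0}+C^{l_0}Be^{-L/2}.
\]
Moreover, $\sum_{l>l_0}\E\,\Reg_l(\hat h)\le e^{-cl_0}$.
\end{lemma}

\subsection{Guarantees}

\textbf{On the observed instances, the best hybrid treatment can be learned for every distribution.} To cover the unobserved ones too, let $\tail(D)=\sum_x\min\{D(x),1/(nL)\}$.

\begin{theorem}\label{thm:upper}
With parameters depending only on $n,d,\eta,m$, the algorithm satisfies, for every problem,
\[
\E\,\Reg_l\le\Big(\frac{Cl}{L}\Big)^l\quad(l\ge1),\qquad
\E\,\Reg_+\le\frac CL,\qquad
\E\,\Reg\le C\,\tail(D)+e^{-cL}.
\]
\end{theorem}

\textbf{Above frequency $1/(nL)$, the total regret decays rapidly.}

\begin{theorem}\label{thm:tuned}
Let $1/L\le\lambda\le cL$. With parameters that also depend on $\lambda$, the algorithm satisfies, for every problem with floor $\lambda$,
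\[
\E\,\Reg\le C(\lambda L)^{5/2}\exp\big(-\beta\sqrt{\lambda L}+C\lambda\big).
\]
\end{theorem}

\section{Can Any Solution Do Better?}\label{sec:lower}

We now allow any randomized algorithm, with output inside or outside $\HH$.

\subsection{Hiding a change of the true labels}

We perturb a population of instances by a product $\sigma\otimes\nu$ of signed measures. The measure $\nu$ acts on label probabilities and annihilates polynomials of degree at most $J$. It changes the true labels, yet is invisible on instances with at most $J$ appearances. The measure $\sigma$ acts on expected counts and makes the perturbation nearly cancel on instances with more appearances.

Let $K=\lceil10L^2\rceil$, $1/L\le u\le cL$ and $\tau=e^{-L/2-u}K^{-3}$. For a signed measure $\sigma$ write $\sigma_k=\int p_k\,d\sigma$. Call a signed measure $\sigma$ on $[u,L^2]$ \emph{$J$-hidden} if
\[
\int\frac\lambda u\,d|\sigma|(\lambda)\le1\qquad\text{and}\qquad\sum_{k=J}^K|\sigma_k|\le\tau .
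\]
The next lemma is a converse to Lemma~\ref{lem:weights}.

\begin{lemma}\label{lem:hidden}
(i) If $1\le l\le cL$ and $u=l^2/L$, there is an $(l+1)$-hidden $\sigma$ with $\sigma_l\ge(cl/L)^l$.

(ii) Let $t=\sqrt{uL}$. There are an integer $1\le J\le Ct$ and a $J$-hidden $\sigma$ with $\sigma_0\ge ct^{-1}e^{\rho J-\beta t-Cu}$.
\end{lemma}

In part (ii), the factor $e^{\rho J}$ cancels the decay of $E_J$, which is the effect of $\nu$ on the true labels.

\subsection{Matching lower bounds}

\textbf{Neither the disparity between frequencies nor the exponent $\beta$ can be improved.}

\begin{theorem}\label{thm:lower}
For each of the following inequalities there are a domain and a class of dimension at most $d$ on which every algorithm satisfies the inequality for some problem.
\begin{enumerate}
\item[(i)] For $1\le l\le cL$, $\;\E\,\Reg_l\ge(cl/L)^l$. Also, $\E\,\Reg_+\ge c/L$.
\item[(ii)] For $1/L\le\lambda\le cL$, and with a problem of floor $\lambda$,
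\[
\E\,\Reg\ge c(\lambda L)^{-3/4}\exp\big(-\beta\sqrt{\lambda L}-C\lambda\big).
\]
\item[(iii)] For $N\ge ne^{-cL}$, and with a domain of size $N$, $\;\E\,\Exc\ge c\min\{1,N/(nL)\}$.
\end{enumerate}
\end{theorem}

Let a star denote the minimax expectation $\sup_{X,\HH}\inf_{\text{algorithm}}\sup_{\text{problem}}\E[\cdot]$ over classes of dimension at most $d$. An argument $\lambda$ restricts to problems with floor $\lambda$, and an argument $[N]$ restricts to domains of size $N$. Since $\Exc\le\Reg$ and $\tail(D)\le\min\{1,N/(nL)\}$, Theorems~\ref{thm:upper}--\ref{thm:lower} give the following.

\begin{corollary}\label{cor:main}
In the ranges of Theorem~\ref{thm:lower},
\begin{gather*}
\Reg_l^*=\big(\Theta(l/L)\big)^l,\qquad\Reg_+^*=\Theta(1/L),\\
\log\Reg^*(\lambda)=-\beta\sqrt{\lambda L}+O\big(\lambda+\log(2\lambda L)\big),\\
\Exc^*[N]=\Theta\big(\min\{1,N/(nL)\}\big).
\end{gather*}
\end{corollary}

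The remainder in the second line is $o(\sqrt{\lambda L})$ when $1/L\ll\lambda\ll L$. Since $\Reg^*(\lambda)$ is nonincreasing in $\lambda$, it tends to zero as $L\to\infty$ exactly when $\lambda L\to\infty$. By the third line, for fixed $d$, a small fixed $\epsilon$ and large $N$, the sample complexity of excess clean error $\epsilon$ is $\Theta(N/(\epsilon\log N))$. This is less than one label per instance. For comparison, a known common transition matrix permits the rate $O(\sqrt{d/n})$ on any domain \citep{natarajan}.

\section{Takeaways and Conclusion}

We characterized how closely a learner can approach the best hybrid treatment under unknown instance-dependent noise.

\textbf{Observed instances.} Their best treatment can be learned without clean labels, anchor points or a model of $T(x)$. For fixed $l$, each further appearance improves the optimal worst-case regret by a factor of order $L$. The disparity identified by \citet{liu21} is thus a property of the learning problem.

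\textbf{Long-tail instances.} Noise can be corrected in aggregate at frequencies where almost no instance has a second label. The limit is frequency $1/(nL)$. The gain $L=\log(n/d)$ shrinks as the model class approaches the capacity to memorize the sample.

\newpage
\appendix
\begin{center}{\Large\bf Appendix}\end{center}

Section~A contains the proofs, in the order of the statements. Section~B discusses the scope of the results.

\section{Proofs}

\subsection*{Proof for Lemma~\ref{lem:weights}}

\begin{proof}
Take $C_0\ge e^4$. Since $\rho=2\artanh s\ge2s$, the hypothesis $\eps\le1$ gives $A\ge2J+4$.

\emph{Step 1: an entire function.} The function
\[
\varphi(t)=\frac{At-(2J+4)\arctan t}{\pi}
\]
is strictly increasing on $[0,\infty)$. Define $t_k$ by $\varphi(t_k)=k$, so that $t_k\ge\pi k/A$. Writing $z=1-\zeta^2$ with $\re\zeta\ge0$, put
\[
\Phi(z)=\prod_{k\ge1}\big(1+\zeta^2/t_k^2\big).
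\]
This is an entire function of $z$, real on the real axis and positive on $[0,1]$.

For $\re\zeta>0$ let $\psi(t)=\log|1+\zeta^2/t^2|$. We have the standard integrals
\[
\int_0^\infty\psi(t)\,dt=\pi\re\zeta,\qquad\int_0^\infty\frac{\psi(t)}{1+t^2}\,dt=\pi\log|1+\zeta|.
\]
Since $\log|\Phi|=\int\psi\,d\lfloor\varphi\rfloor$, integration by parts gives
\begin{equation}\label{eq:round}
\log|\Phi(z)|=A\re\zeta-(2J+4)\log|1+\zeta|+\int_0^\infty(\varphi-\lfloor\varphi\rfloor)\,\psi'\,dt .
\end{equation}

The function $w\mapsto|1+\zeta^2w|$ is convex. Hence $\psi$ first decreases and then possibly increases, with limit $0$. The last integral in \eqref{eq:round} is therefore at most $-\inf\psi$. The infimum of $|1+\zeta^2w|$ over $w>0$ is $1$ if $\re\zeta^2\ge0$, and $|\im\zeta^2|/|\zeta|^2$ otherwise. In both cases it is at least $\re\zeta/|\zeta|$. Thus
\[
|\Phi(z)|\le\frac{|\zeta|}{\re\zeta}\,e^{A\re\zeta}\,|1+\zeta|^{-2J-4}.
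\]
Each factor $|\zeta-\mathrm it_k||\zeta+\mathrm it_k|/t_k^2$ of $|\Phi|$ increases with $\re\zeta\ge0$. We may therefore bound $|\Phi|$ at $\zeta$ by the last display at $\zeta+1/A$. Using $1+A|\zeta|\le2A|1+\zeta|$ and $|z|\le|1+\zeta|^2$, we obtain
\begin{equation}\label{eq:phiup}
|z^J\Phi(z)|\le6A\,e^{A\re\zeta}\,|1+\zeta|^{-3}\qquad(\re\zeta\ge0).
\end{equation}
For real $z\ge1$, $\zeta$ is imaginary and $|1+\zeta|^2=z$. Consequently
\begin{equation}\label{eq:phitail}
\int_z^\infty t^{J-1}|\Phi(t)|\,dt\le4A/z\qquad(z\ge1).
\end{equation}

For $0<\zeta\le1$ we have $0\le-\psi'(t)\le2/t$, and $\varphi-\lfloor\varphi\rfloor\le\min\{1,At\}$. Splitting at $t=1/A$ shows that the last integral in \eqref{eq:round} is at least $-2-\log(1+A^2)$. Hence
\[
Z:=\int_0^1z^{J-1}\Phi(z)\,dz\ge cA^{-2}\int_0^1\zeta e^{A\zeta}\Big(\frac{1-\zeta}{1+\zeta}\Big)^Jd\zeta\ge cA^{-3}e^{sA-\rho J}.
\]
The last step restricts to $\zeta\in[s-s/A,s]$ and uses $(1-s)/(1+s)=e^{-\rho}$. The constant $c$ does not depend on $C_0$, so we can choose $C_0$ to ensure $Z\ge8A/\eps$.

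\emph{Step 2: monomials.} For $0\le i<J$ let $Z_i=\int_0^\infty t^{J-i-1}\Phi(t)\,dt$. By \eqref{eq:phitail}, $Z_i\ge Z-4A\ge Z/2\ge4A/\eps$. Define the entire function
\[
G_i(z)=z^i\Big(1-\frac1{Z_i}\int_0^zt^{J-i-1}\Phi(t)\,dt\Big).
\]
Then $G_i(z)=z^i+O(z^J)$ at the origin. For $z\ge0$ we have $|G_i(z)|\le Z_i^{-1}\int_z^\infty t^{J-1}|\Phi(t)|\,dt$, so
\begin{equation}\label{eq:Greal}
|G_i(z)|\le3\quad(z\ge0),\qquad|G_i(z)|\le\eps/z\quad(z\ge1).
\end{equation}

For complex $z$, integrate from $0$ to $|z|$ and then along the shorter circular arc to $z$. On this arc $|\im\sqrt t|\le|\im\sqrt z|$. Also
\[
2(\re\sqrt{1-t})^2=|1-t|+1-\re t\le2+2(\im\sqrt t)^2 .
\]
By \eqref{eq:phiup}, the arc contributes at most $6\pi AZ_i^{-1}e^{A+A|\im\sqrt z|}$ to $|G_i(z)|$. Therefore
\begin{equation}\label{eq:Gcomplex}
|G_i(z)|\le8e^{A+A|\im\sqrt z|}.
\end{equation}

\emph{Step 3: the weights.} Expand $e^{\delta\lambda}p_l(\lambda)=\sum_ic_i\lambda^i$. Then $\sum_i|c_i|u^i\le F\le e^{2u}$. Set
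\[
V(\lambda)=\sum_{i<J}c_iu^iG_i(\lambda/u),\qquad R(\lambda)=p_l(\lambda)-e^{-\delta\lambda}V(\lambda),
\]
and define $r$ by $e^\lambda R(\lambda)=\sum_kr(k)\lambda^k/k!$. Since $R(\lambda)=O(\lambda^J)$ at the origin, $r$ vanishes below $J$. The two approximation bounds follow from \eqref{eq:Greal}.

For $k\ge J$, the number $-r(k)/k!$ is the $k$-th Taylor coefficient of $e^{(1-\delta)\lambda}V(\lambda)$. On the circle $|\lambda|=k/(1-\delta)$ put $b=|\im\sqrt\lambda|$, so that $\re\lambda=|\lambda|-2b^2$. By \eqref{eq:Gcomplex},
\[
|e^{(1-\delta)\lambda}V(\lambda)|\le8F\exp\Big(k+A+\frac{Ab}{\sqrt u}-2(1-\delta)b^2\Big)\le8F\exp\Big(k+A+\frac{A^2}{8(1-\delta)u}\Big).
\]
Cauchy's estimate and $k!\,e^kk^{-k}\le e\sqrt k$ give
\[
|r(k)|\le CF\sqrt k\,(1-\delta)^k\exp\Big(A+\frac{A^2}{8(1-\delta)u}\Big).
\]
Finally, $(k+1)\sqrt k\,(1-\delta)^k\le C\delta^{-3/2}$.
\end{proof}

\subsection*{Proof for Lemma~\ref{lem:erm}}

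\begin{proof}
By Hoeffding's inequality, the most common of $l$ labels is wrong with probability at most $e^{-2l(1/2-\eta)^2}$. This proves the claim for $l>l_0$.

The polynomial $Q_j$ is bounded by $C$ on $[0,\eta]$. Expanding it in Chebyshev polynomials of that interval shows that its monomial coefficients are at most $C^j$ in absolute value. The Bernstein coefficients of $t^k$ in degree $j$ are $\binom ik/\binom jk\in[0,1]$. Hence $|q_j(i)|\le C^j$, and $|W_a(x,y)|\le\bar W:=C^{l_0}B$.

Fix $a$ with $|a|=l\le l_0$, and define
\[
\xi_{x,y}=W_a(x,y)/n-D(x)\1(v(x)=a,\ f(x)=y).
\]
By the definition of $h_a$,
\begin{equation}\label{eq:ermdev}
\err_a(h_a)-\min_{h\in\HH}\err_a(h)\le2\sum_y\sup_{h\in\HH}\Big|\sum_{x:\,h(x)=y}\xi_{x,y}\Big|.
\end{equation}

At most three instances have $D(x)>1/4$. Each has $\E|\xi_{x,y}|\le(\bar W+l+1)/n$, because $p\cdot\p[\mathrm{Bin}(n,p)=l]\le(l+1)/(n+1)$ for all $p$. Split the other instances greedily into at most four groups of mass at most $1/2$. We bound the supremum in \eqref{eq:ermdev} on each group separately.

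On a group of mass $p\le1/2$, compare the sample with one in which the counts are independent $\mathrm{Poi}(\lambda_x)$ variables. Given that $i$ samples fall in the group, the two laws agree. Their likelihood ratio is therefore
\[
\frac{\p[\mathrm{Bin}(n,p)=i]}{p_i(np)}=\frac{p_{n-i}(n(1-p))}{p_n(n)}\le C
\]
for $i\le n$, by Stirling's formula, and zero for $i>n$. As the supremum is nonnegative, we may bound its expectation in the Poisson model at the cost of a constant factor.

In that model the $\xi_{x,y}$ are independent across $x$. Since $(k+1)p_{k+1}(\lambda)=\lambda p_k(\lambda)$, and disjoint sets of labels are independent,
\[
\E W_a(x,y)=\lambda_x\,\mu_a(\theta(x))\sum_{j=1}^{l_0}R_{l,j}(\lambda_x)\,Q_j(\theta_y(x)).
\]
Using $\sum_{j\le l_0}Q_j=P_{l_0}$ and Lemma~\ref{lem:ey}, we get
\[
|\E\xi_{x,y}|\le CD(x)\mu_a(\theta(x))\Big(e^{-\rho l_0}+\sum_{j=1}^{l_0}e^{-\rho j}|R_{l,j}(\lambda_x)-p_l(\lambda_x)|\Big).
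\]
The instance $x$ is observed with probability at most $\lambda_x$, and $\lambda p_l(\lambda)\le l+1$. Therefore $\E\xi_{x,y}^2\le2D(x)(\bar W^2+l+1)/n$.

For independent variables $\xi_x$ and a set family $\mathcal C$ of VC dimension at most $d$,
\[
\E\sup_{S\in\mathcal C}\Big|\sum_{x\in S}(\xi_x-\E\xi_x)\Big|\le C\Big(d\sum_x\E\xi_x^2\Big)^{1/2}.
\]
This is the standard VC maximal inequality. It follows by symmetrizing, conditioning on the $\xi_x$, and applying Dudley's entropy bound with the VC covering estimate for the measure proportional to $\xi_x^2$ \citep[Lemma~2.3.1, Corollary~2.2.8 and Theorem~2.6.4]{vdv}. In our case its right side is at most $C^{l_0}B\sqrt{d/n}$.

It remains to sum over the patterns with $|a|=l$. There are at most $m^l$ of them, and $\sum_{|a|=l}\mu_a=1$.
\end{proof}

\subsection*{Proof for Theorem~\ref{thm:upper}}

\begin{proof}
Fix $C_1\ge1$ such that $C_0(C_1J)^4e^{(\rho-sC_1)J}\le1$ for all $J\ge1$. Let $l_0=\lfloor c_1L\rfloor$ for a small constant $c_1$. For $J=l+j\le2l_0$, apply Lemma~\ref{lem:weights} with
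\[
\delta=1/2,\qquad A=C_1J,\qquad u=A^2/L .
\]
For small $c_1$ we have $u\le\rho J/2$ and $B\le Ce^{Cl_0+L/4}$. Decreasing $c_1$ makes the last term of Lemma~\ref{lem:erm} at most $e^{-L/8}$.

The approximation bounds give
\[
|R_{l,j}(\lambda)-p_l(\lambda)|\le3F\min\{1,u/\lambda\}\le CJ^2e^{\rho J/2}\,\frac{(C_1^2J^2/L)^l}{l!}\,\min\Big\{1,\frac1{\lambda L}\Big\}.
\]
Multiply by $e^{-\rho j}=e^{\rho l}e^{-\rho J}$ and use $\sum_JJ^{2l+2}e^{-\rho J/2}\le C^{l+1}(2l+2)!$. With the convention $0^0=1$, Lemma~\ref{lem:erm} yields
\[
\E\,\Reg_l\le C\,\tail(D)\,(C'l/L)^l+e^{-cL}\qquad(0\le l\le l_0),
\]
where $C'$ does not depend on $c_1$.

Take $c_1\le1/(2C')$. Then $\sum_{l=1}^{l_0}(C'l/L)^l\le(C'/L)\sum_{l\ge1}l2^{1-l}=4C'/L$. Summing over $l$ and using $\tail(D)\le1$ proves the bounds on $\Reg_+$ and $\Reg$. The bound on $\Reg_l$ for $1\le l\le l_0$ follows from $e^{-cL}\le(l/(cL))^l$. For $l>l_0$ it is trivial once $C\ge1/c_1$.
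\end{proof}

\subsection*{Proof for Theorem~\ref{thm:tuned}}

\begin{proof}
Let $t=\sqrt{\lambda L}$, so that $t\ge\max\{1,\lambda\}$. Choose $l_0=\lceil C_2t\rceil$ such that the terms $e^{-\rho l_0}$ and $e^{-cl_0}$ in Lemma~\ref{lem:erm} are at most $e^{-2t}$. Put
\[
\delta=C_3(t+\log L)/L,\qquad A_*=2(1-\delta)t,\qquad\eps_J=C_0A_*^4e^{\rho J-sA_*}.
\]
The constant $C_3\ge1$ is chosen below. Once it is fixed, the condition $\lambda\le cL$ with small $c$ ensures $\delta\le1/2$, and hence $A_*\ge1$.

For $J=l+j$, apply Lemma~\ref{lem:weights} with $A=A_*$ if $\eps_J\le1$, and with $A=C_1J$ otherwise. In both cases take $u=A^2/(4(1-\delta)^2L)$. In the first case $u=\lambda$. In both cases $A\le Ct$ and $u\le C\lambda$, with $C$ independent of $C_3$. Thus for $\lambda_x\ge\lambda$,
\[
|R_{l,j}(\lambda_x)-p_l(\lambda_x)|\le3\eps_J\,e^{C\lambda}(C\lambda)^l/l!\,.
\]
The first terms of Lemma~\ref{lem:erm}, summed over $l$, are therefore at most
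\[
Cl_0t^4e^{-sA_*+C\lambda}\sum_{l\ge0}\frac{(Ce^\rho\lambda)^l}{l!}\le Ct^5e^{-sA_*+C\lambda}.
\]

Next, $A^2/(8(1-\delta)u)=(1-\delta)L/2$ and $\delta\ge1/L$. The last term of Lemma~\ref{lem:erm} is then at most $L^{3/2}e^{Ct-\delta L/2}$, which is at most $e^{-2t}$ for large $C_3$.

Finally, $\delta t=C_3(\lambda+\sqrt\lambda\,L^{-1/2}\log L)\le C(1+\lambda)$, so $sA_*\ge\beta t-C(1+\lambda)$. Since $\beta<2$ and $l_0\le Ct$, the total is at most $Ct^5e^{-\beta t+C\lambda}$.
\end{proof}

\subsection*{Proof for Lemma~\ref{lem:hidden}}

\begin{proof}
\emph{Step 1: duality.} Fix $0\le l<J\le K$. Let $\eps_0$ be the supremum of $\sigma_l$ over $J$-hidden $\sigma$, and let $\eps=\max\{\eps_0,\tau\}$. We bound $\eps$ from below.

Give pairs $(\sigma,w)$, with $w\in\mathbb R^{K-J+1}$, the norm $\max\{\int(\lambda/u)\,d|\sigma|,\ \|w\|_1/\tau\}$. On the subspace where $w=(\sigma_J,\dots,\sigma_K)$, the functional $\sigma_l$ has norm $\eps_0$. Extend it by the Hahn--Banach theorem. The extension has the form $\ell(\sigma)+\sum_kr(k)w_k$, where $|\ell(\sigma)|\le\eps\int(\lambda/u)\,d|\sigma|$ and $|r(k)|\le\eps/\tau$. Put $G=p_l-\sum_{k=J}^Kr(k)p_k$. Evaluating at point masses, and then bounding the coefficients of $G$ by $\eps/\tau\ge1$, gives
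\begin{equation}\label{eq:dual}
|G(\lambda)|\le\eps\lambda/u\quad(u\le\lambda\le L^2),\qquad|G(\lambda)|\le(\eps/\tau)\,e^{|\lambda|-\re\lambda}\quad(\lambda\in\mathbb C).
\end{equation}

\emph{Step 2: a bound in a strip.} Substitute $\lambda=u(1-\zeta^2)$ and let $\Gamma(\zeta)=G(\lambda)e^{-\lambda/L}$. This is an even entire function. On the imaginary axis $\lambda=u|1+\zeta|^2$, and $|\Gamma(\zeta)|\le\eps|1+\zeta|^2$. For $\lambda\le L^2$ this is the first bound in \eqref{eq:dual}. For $\lambda>L^2$ it follows from the second, as $\tau\ge e^{-L}$.

For all $\zeta$ we have $|\lambda|-\re\lambda\le2u(\re\zeta)^2$ and $-\re\lambda\le u(\re\zeta)^2$. Hence $|\Gamma(\zeta)|\le(\eps/\tau)e^{\kappa(\re\zeta)^2}$, where $\kappa=(2+1/L)u$. Define
\[
b=\sqrt{\log(1/\tau)/\kappa},\qquad A=2\kappa b .
\]
On the line $\re\zeta=b$ the last bound equals $\eps e^{Ab}$. The three-lines theorem applied to $\Gamma/(1+\zeta)^2$, together with evenness, gives
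\begin{equation}\label{eq:strip}
|\Gamma(\zeta)|\le\eps(1+|\zeta|)^2e^{A|\re\zeta|}\qquad(|\re\zeta|\le b).
\end{equation}
Let $t=\sqrt{uL}\ge1$. Since $\log(1/\tau)=L/2+u+3\log K$ and $u\le cL$,
\[
b\ge4,\qquad2t\le A\le Ct,\qquad A=2t+O(1+u),\qquad A/b\le6u .
\]

\emph{Step 3: part (i).} Here $J=l+1$ and $t=l$. The coefficient of $\lambda^l$ in $G(\lambda)e^{-\lambda/L}$ is $1/l!$. On the circle $|\lambda|=u$ we have $|\zeta|\le\sqrt2$. Cauchy's estimate and \eqref{eq:strip} give $u^l/l!\le6\eps e^{Cl}$. As $u^l/l!\ge(l/L)^l$, we conclude that $\eps\ge(cl/L)^l$.

\emph{Step 4: part (ii).} Here $l=0$. Take $J=1+\lceil A(1-s^2)/2\rceil$, so that $J-1\le A$. Define
\[
\Psi(\zeta)=e^{-(1+1/L)\lambda}\,\frac d{d\zeta}\big(e^\lambda G(\lambda)\big)=\Gamma'(\zeta)-2(1+1/L)u\zeta\,\Gamma(\zeta).
\]
Since $e^\lambda G(\lambda)=1+O(\lambda^J)$, the function $\Psi$ has a zero of order at least $J-1$ at $\zeta=1$. Apply Cauchy's estimate to \eqref{eq:strip} on discs of radius $1/A$, and use $u\le A$. This gives $|\Psi(\zeta)|\le CA\eps|1+\zeta|^3e^{A\re\zeta}$ for $0\le\re\zeta\le b-1$. Therefore
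\[
\frac{\Psi(\zeta)e^{-A\zeta}}{(1+\zeta)^3}\Big(\frac{1+\zeta}{1-\zeta}\Big)^{J-1}
\]
is analytic and bounded in that strip. Its last factor has modulus $1$ on the left edge. On the right edge the modulus is at most $(b/(b-2))^{J-1}\le e^{4A/b}\le e^{24u}$.

The maximum principle for a strip now gives, for $0\le\zeta<1$,
\[
|\Psi(\zeta)|\le CA\eps e^{Cu}e^{A\zeta}\Big(\frac{1-\zeta}{1+\zeta}\Big)^{J-1}\le CA\eps e^{Cu}\exp\big(A[\zeta-(1-s^2)\artanh\zeta]\big).
\]
The bracket is concave, vanishes at $0$, and is maximal at $\zeta=s$. The maximum of the exponent thus lies between $0$ and $sA-\rho(J-2)$.

As $\zeta$ runs from $0$ to $1$, $\lambda$ runs from $u$ to $0$. Since $G(0)=1$ and $|G(u)|\le\eps$,
\[
1\le e^u|G(u)|+e^{2u}\int_0^1|\Psi(\zeta)|\,d\zeta\le CA\eps\,e^{Cu+sA-\rho J}.
\]
With $A=2t+O(1+u)$, this gives $\eps\ge ct^{-1}e^{\rho J-\beta t-Cu}$.

In both parts, the lower bound on $\eps$ exceeds $e^{-L/4}>\tau$ once the constant in $l\le cL$ or $u\le cL$ is small. Hence $\eps=\eps_0$, and some hidden measure has $\sigma_l\ge\eps/2$.
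\end{proof}

\subsection*{Proof for Theorem~\ref{thm:lower}}

\begin{proof}
Take $u,l,J,\sigma$ from either part of Lemma~\ref{lem:hidden}, with $l=0$ in part (ii). We use only the labels $1$ and $2$. An instance has a \emph{type} $(\lambda,\theta)$, where $\lambda$ is its intensity and $\theta\in\Omega$ is the probability of the noisy label $1$. Its true label is $1$ exactly when $\theta>1/2$, so Assumption~\ref{ass} holds. Write $\bar\chi=2\chi-1$.

\emph{Step 1: two populations.} By the Hahn--Banach theorem, there is a signed measure $\nu$ on $\Omega$ of total variation $1$ that annihilates polynomials of degree at most $J$ and has $\int\bar\chi\,d\nu=2E_J$. The functions $\mu_a$ for the $l+1$ patterns of size $l$ sum to $1$. So one of these patterns, which we fix as $a$, satisfies $\int\mu_a\bar\chi\,d\nu\ge2E_J/(l+1)$.

Let $\gamma$ put mass $K^{-3}$ at each of $u+1,\dots,u+K$. Then $\int\lambda\,d\gamma\le2/K$, and for $1\le k\le K$,
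\[
\gamma_k\ge K^{-3}e^{-u}p_k(k)\ge e^{-u}K^{-4}.
\]
Put $\lambda_*=\max\{u,l\}$ and $\alpha=p_l(\lambda_*)\eta^l/4$. The measure $\alpha(|\sigma|+\gamma)\otimes|\nu|$ has mass at most $2\alpha\le1/2$. Complete it to a probability measure $\Pi_0$ by adding atoms at $(\lambda_*,1-\eta)$ and $(\lambda_*,\eta)$.

The function $p_l\mu_a\bar\chi$ is bounded by $1$ in absolute value. It is at least $4\alpha$ at the first atom and at most $-4\alpha$ at the second. We can therefore split the added mass so that $\int p_l\mu_a\bar\chi\,d\Pi_0=0$. Define
\[
\Pi_\pm=\Pi_0\pm\alpha\,\sigma\otimes\nu,\qquad\Delta_\pm(a')=\int p_{|a'|}\,\mu_{a'}\,\bar\chi\,d\Pi_\pm .
\]
Both $\Pi_\pm$ are probability measures. They have the same $\lambda$-marginal as $\Pi_0$, supported in $[u,2K]$. Moreover $\Delta_\pm(a)=\pm\Delta$, where
\begin{equation}\label{eq:Delta}
\Delta\ge\frac{p_l(\lambda_*)\,\eta^l\,\sigma_l\,E_J}{2(l+1)} .
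\end{equation}

\emph{Step 2: a random problem.} Let $X$ consist of $d$ blocks of $M$ instances, one further instance $x_*$, and possibly some instances of intensity zero. Let $\HH$ contain the constants, together with all $\{1,2\}$-valued functions that are constant on each block and equal to $1$ elsewhere. Each family $\{h^{-1}(y)\}$ has at most $2^d+1$ members, so $\HH$ has dimension at most $d$. Put
\[
n'=n+2n^{3/4},\qquad w=\min\{1,dMu/n'\},\qquad\varpi=wn'/(dM)\le u .
\]
Give each block an independent uniform sign $\omega$. Given the signs, draw the types independently. In a block with sign $\omega$, draw from the subprobability measure $\varpi\lambda^{-1}\Pi_\omega(d\lambda,d\theta)$, and assign intensity zero with the remaining probability. The instance $x_*$ has intensity $(1-w)n'$ and the noiseless label $1$.

In this proof $\lambda_x$ denotes the intensity of $x$, and $D(x)=\lambda_x/\Lambda$ with $\Lambda=\sum_x\lambda_x$. First suppose that each $x$ is observed an independent $\mathrm{Poi}(\lambda_x)$ number of times. Order the observations at random, and let $\hat h$ be the output of the given algorithm on the first $n$. If there are fewer than $n$, let $\hat h$ be constant.

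\emph{Step 3: the signs are hard to detect.} Let $\p_\omega$ be the law of the pattern of one instance in a block with sign $\omega$. We have $\p_+(0)=\p_-(0)$. For $|a'|=k+1$,
\begin{align*}
\p_+(a')-\p_-(a')&=\frac{2\varpi\alpha}{k+1}\,\sigma_k\int\mu_{a'}\,d\nu,\\
\p_+(a')+\p_-(a')&\ge\frac{2\varpi\alpha}{k+1}\,(|\sigma|_k+\gamma_k)\int\mu_{a'}\,d|\nu| .
\end{align*}
The difference vanishes for $k<J$, since $\mu_{a'}$ then has degree at most $J$. A Poisson tail bound gives $\sum_{k>K}|\sigma|_k\le e^{-L^2}$. Hence the squared Hellinger distance satisfies
\begin{align*}
\sum_{a'}\big(\sqrt{\p_+(a')}-\sqrt{\p_-(a')}\big)^2&\le\sum_{a'}\frac{(\p_+(a')-\p_-(a'))^2}{\p_+(a')+\p_-(a')}\\
&\le2\varpi\alpha\sum_{k\ge J}\frac{\sigma_k^2}{|\sigma|_k+\gamma_k}\le\frac\varpi2\big(\tau^2e^uK^4+e^{-L^2}\big).
\end{align*}
Since $M\varpi\le2e^L$, the squared Hellinger distance for a whole block is at most $K^{-2}+e^{L-L^2}\le1/4$. The two laws of the data in a block, or in any part of it, are thus within total variation $1/2$.

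\emph{Step 4: regret in the Poisson model.} Let $g_\omega(a')=1$ if $\Delta_\omega(a')\ge0$, and $g_\omega(a')=2$ otherwise. For each $a'$, predicting $g_\omega(a')$ on each block according to its sign is a choice available to the oracle. Fix a set $I$ of counts that contains $l$, and define
\[
U=\sum_{x:\,|v(x)|\in I}\lambda_x\Big(\1(\hat h(x)\ne f(x))-\1(g_\omega(v(x))\ne f(x))\Big).
\]
The sum is over instances in blocks, and $\omega$ is the sign of the block of $x$.

Given $\omega$ and $v(x)=a'$, the type of $x$ is independent of $\hat h(x)$. Also $\E[\lambda_x\bar\chi(\theta_x)\1(v(x)=a')\mid\omega]=\varpi\Delta_\omega(a')$. So, given $\omega$, the pair $(x,a')$ contributes to the expectation of $U$ at least
\[
\varpi\,|\Delta_\omega(a')|\;\p\big[\hat h(x)\ne g_\omega(a')\mid\omega,\ v(x)=a'\big]\ge0 .
\]
For $a'=a$ the two signs call for different labels. By Step 3, applied to the other instances of the block, the two error probabilities sum to at least $1/2$. Summing over the $dM$ instances gives
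\begin{equation}\label{eq:U}
\E U\ge wn'\Delta/4 .
\end{equation}

When $l=0$, define $U'$ like $U$, but sum over all instances in blocks and use $g_\omega(0)$ in place of $g_\omega(v(x))$. This compares $\hat h$ with a single member of $\HH$. The observed instances in blocks have expected total intensity at most $wn'\int\lambda\,d\Pi_0\le wn'(2u+2/K)$. Applying \eqref{eq:U} with $I=\{0\}$ gives
\begin{equation}\label{eq:Uprime}
\E U'\ge wn'(\Delta/4-2u-2/K).
\end{equation}

\emph{Step 5: exactly $n$ samples.} The total intensity $\Lambda$ has mean $n'$ and variance at most $2Kn'$. The event $\mathcal G=\{|\Lambda-n'|\le n^{3/4}\}$ therefore fails with probability at most $CKn^{-1/2}$. Since $|U|\le\Lambda$,
\[
\E[\1_{\mathcal G}\,U/\Lambda]\ge\E U/n'-\E|\Lambda-n'|/n'-\p[\mathcal G^c]\ge\E U/n'-CKn^{-1/2}.
\]
The same holds for $U'$.

Fix types in $\mathcal G$. Realize the ordered Poisson sample as the first $n''\sim\mathrm{Poi}(\Lambda)$ terms of an infinite independent sample from the problem. Then $\p[n''<n]\le Cn^{-1/2}$ and $\E(n''-n)_+\le4n^{3/4}$. If $n''\ge n$, then $\hat h$ is the algorithm's output on the first $n$ terms. In that case at most $n''-n$ instances have different patterns in the two samples, and each instance in a block has mass at most $2K/n$.

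When $w=1$, it follows that $\sum_{i\in I}\Reg_i(\hat h)\ge U/\Lambda-4K(n''-n)/n$. For $l=0$ and any $w$, we have $\Exc(\hat h)\ge U'/\Lambda$, because the comparison hypothesis is correct on $x_*$. Average over the types in $\mathcal G$ and use $n^{-1/4}\le e^{-L/4}$. For each of the following inequalities whose right side is positive, some problem arising from $\mathcal G$ satisfies it:
\begin{align}
\E\sum_{i\in I}\Reg_i&\ge\Delta/4-CL^2e^{-L/4}&&\text{if }w=1,\label{eq:final1}\\
\E\,\Exc&\ge w(\Delta/4-2u-2/K)-CL^2e^{-L/4}&&\text{if }l=0.\label{eq:final2}
\end{align}
When $w=1$, the problem has floor $u/(1+3n^{-1/4})$.

\emph{Step 6: the three cases.} For (i) and (ii), take $M$ large enough that $w=1$.

For (i), use Lemma~\ref{lem:hidden}(i), where $\lambda_*=l$ and $J=l+1$. By \eqref{eq:Delta} and Lemma~\ref{lem:ey}, $\Delta\ge(cl/L)^l$. This is at least $e^{-L/5}$ when $l/L$ is at most a small constant, so it dominates the error term in \eqref{eq:final1}. Take $I=\{l\}$ for $\Reg_l$. Take $l=1$ and $I=\{1,2,\dots\}$ for $\Reg_+$.

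For (ii), use Lemma~\ref{lem:hidden}(ii) with $u=\lambda(1+3n^{-1/4})$, and let $I$ contain all counts. Then $t=\sqrt{\lambda L}+O(1)$, and
\[
\Delta\ge ce^{-u}\cdot t^{-1}e^{\rho J-\beta t-Cu}\cdot J^{-1/2}e^{-\rho J}\ge c(\lambda L)^{-3/4}e^{-\beta\sqrt{\lambda L}-C\lambda}.
\]
Again this is at least $e^{-L/5}$ when $\lambda/L$ is at most a small constant, and \eqref{eq:final1} applies.

For (iii), use Lemma~\ref{lem:hidden}(ii) with $u=1/L$, so that $t=1$ and $\Delta\ge c$. Take $M=\lfloor(N-1)/d\rfloor$ and pad the domain to size $N$. If $N\ge ne^{-L/5}$, then $dM\ge N/2$ and
\[
w\ge\tfrac14\min\{1,N/(nL)\}\ge e^{-L/5}/(4L).
\]
The right side of \eqref{eq:final2} is therefore at least $cw$, which completes the proof.
\end{proof}

\section{Discussion}

\paragraph{Meaning of the lower bounds.} They concern the worst frequency distribution, noise pattern and class of a given dimension. Structure in any of these can allow faster rates. The disparity in Corollary~\ref{cor:main} concerns the cost of learning the best treatment, which comes on top of the oracle's own error.

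\paragraph{Range of the exponent.} We keep $\eta$ and $m$ fixed, and the algorithm of Theorem~\ref{thm:tuned} is given the floor $\lambda$. The exponent is exact throughout $1/L\ll\lambda\ll L$. We do not determine it when $\lambda$ is proportional to $L$, where majority voting already has error polynomially small in $n/d$.

\paragraph{Practical use.} The results are information-theoretic, and we have not optimized the constants. As in \citet{liu21}, the appearances of an instance must be recognizable as such, and their labels must be independent. With continuous features this requires a grouping of examples that share a true label. It remains open how errors in that grouping affect the rates.

\end{document}
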